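# The optimal exponential rate of residual methods for general variational inequality problems with asymmetric Jacobians

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Xu and Ou proved exponential stability of a continuous model driven by the projection residual of a general variational inequality, assuming that $H=G+\beta F$ has a symmetric Jacobian. We determine the cost of relaxing this symmetry. Let $F$ and $G$ be continuously differentiable, let $F$ be $G$-strongly monotone at the solution with constant $\omega$, and let $H$ be monotone. Suppose that $\nabla H$ has norm at most $L$, where $L^2\geqslant 8\beta\omega$, and skew part of norm at most $\kappa\leqslant L$. Put
$$\Gamma=\frac{L^2}{\kappa^2+\beta\omega}\exp\Big(\frac{\pi^2\kappa}{4\sqrt{\beta\omega}}\Big).$$
For methods that see the problem only through its residual, the number of evaluations needed for relative accuracy $\varepsilon\leqslant1/\Gamma$, in the worst case over all dimensions, is $\Gamma\log(1/\varepsilon)$ up to absolute constants. The lower bound holds for randomized methods and affine problems. The upper bound holds for nonlinear problems. It is attained by discretizing a globally exponentially stable model with $O(1+\kappa^2/(\beta\omega))$ linear filters.

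**KEYWORDS:** general variational inequality, continuous method model, exponential stability, lower complexity bound

**MSC2010:** 65K15 90C33 90C60 93D20

## INTRODUCTION

Let $F,G\colon\mathbb R^n\to\mathbb R^n$, and let $X\subset\mathbb R^n$ be nonempty, closed and convex. The general variational inequality GVI$(F,G,X)$ asks for a point $x$ with
$$G(x)\in X,\qquad (y-G(x))^{\mathrm T}F(x)\geqslant0\quad\forall y\in X.\tag{1}$$
Its solutions are the zeros of the projection residual
$$E(x,\beta)=G(x)-P_X[G(x)-\beta F(x)],\qquad\beta>0.$$

Following the projection network of Xia and Wang [1], Ou and Lin [2] studied the model
$$\frac{\mathrm dx}{\mathrm dt}=-E(x,\beta).\tag{2}$$
Xu and Ou [3] proved its exponential stability when $F$ is $G$-strongly monotone at the solution with constant $\omega$, and $H=G+\beta F$ is strongly monotone with a symmetric Jacobian. Their exponent is $q/L$, where $q=\beta\omega$ and $L$ bounds $\nabla H$ on a level set. Later results also need additional structure. The exponential estimate of Anh, Hai and Manh [4] takes $F$ to be linear and self-adjoint. Smith and Jalilzadeh [5] place monotonicity-type assumptions on the residual itself.

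Symmetry is a severe restriction, and one may hope to remove it by improving the model, for instance through inertia, extrapolation or a varying $\beta$. We therefore ask for the best rate of any method driven by the residual. Since rescaling time changes the exponent of a differential equation at will, we compare rates per evaluation of $E$.

We answer this question up to absolute constants. If the skew part of $\nabla H$ has norm at most $\kappa$, then, on the class in Definition 1 below, the best exponent per evaluation is of order $1/\Gamma$, where
$$\Gamma=\frac{L^2}{\kappa^2+q}\exp\Big(\frac{\pi^2\kappa}{4\sqrt q}\Big).\tag{3}$$
At $\kappa=0$ this shows that the rate in [3] has optimal order. For large $\kappa/\sqrt q$ it shows that every residual method is exponentially slow. The optimal order is attained by Euler's method for
$$\frac{\mathrm dx}{\mathrm dt}=-E(x,\beta)-\sum_{i=1}^m\sigma_i(x-z_i),\qquad \frac{\mathrm dz_i}{\mathrm dt}=a_i(x-z_i),\tag{4}$$
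with positive coefficients depending only on $\kappa$ and $q$.

Several of our tools are known. Green's functions govern polynomial iterations for linear problems [6], and Shugart and Altschuler [7] used them for monotone variational inequalities. The design of iterations by conformal mapping goes back at least to [8]; see also [9]. Reductions from general methods to Krylov methods appear in [10, 11]. Our stability proof uses the homotopy argument of Megretski and Rantzer [12] and a weighted, discrete version of Douglas's bound on the area spanned by a curve [13]. To our knowledge, the rate (3), and its attainability for nonlinear mappings, are new.

## MAIN RESULTS

We begin with the problem class and the admissible methods. Throughout, $|\cdot|$ is the Euclidean norm, matrix norms are spectral norms, and $c,C$ denote positive absolute constants that may change from line to line. We fix $\beta$ and write $E(x)=E(x,\beta)$.

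**Definition 1** Let $q>0$, $L^2\geqslant8q$ and $0\leqslant\kappa\leqslant L$. The class $\mathscr C(q,L,\kappa)$ consists of the problems (1), in any dimension, that have a solution $x^*$ and satisfy the following conditions for all $x$:

(a) $\beta[F(x)-F(x^*)]^{\mathrm T}[G(x)-G(x^*)]\geqslant q|x-x^*|^2$;

(b) $H=G+\beta F$ is monotone;

(c) $F$ and $G$ are continuously differentiable, and $\|\nabla H(x)\|\leqslant L$;

(d) $\|\nabla H(x)-\nabla H(x)^{\mathrm T}\|\leqslant2\kappa$.

**Definition 2** A *residual method* with $N$ evaluations is given $n,\beta,q,L,\kappa$ and an initial point $x_0$. It successively chooses points $y_k$ and parameters $\beta_k>0$ and receives $E(y_k,\beta_k)$, for $1\leqslant k\leqslant N$. It then returns a point $\hat x$. Its choices may be arbitrary measurable functions of earlier answers and of a random seed.

The basic projection inequality, combined with (a), gives the following.

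**Lemma 1** [2; 3, Lemma 3] *For a problem in $\mathscr C(q,L,\kappa)$ and all $x$,*
$$[H(x)-H(x^*)]^{\mathrm T}E(x)\geqslant|E(x)|^2+q|x-x^*|^2.\tag{5}$$

Dividing $F$, $G$ and $X$ by $\sqrt q$ divides $H,E,L,\kappa$ by $\sqrt q$, leaves $\Gamma$ unchanged, and only rescales time and the coefficients in (4). We therefore take $q=1$ in the remaining lemmas and in all proofs. Note that $\Gamma\geqslant L^2/q\geqslant8$.

Let $\mathscr P_N$ be the set of real polynomials $p$ of degree at most $N$ with $p(0)=1$. The next lemma supplies the spectrum of the hard problems.

**Lemma 2** *Let $\mu=1/(\kappa+1)$. There is $g\leqslant C/\Gamma$ with the following property. For every $N\geqslant1$ there are $e_l,h_l\in\mathbb C$ and weights $\lambda_l\geqslant0$ with sum one, $0\leqslant l\leqslant N$, such that*
$$\operatorname{Re}h_l\geqslant\mu,\quad|\operatorname{Im}h_l|\leqslant\kappa,\quad2<|h_l|\leqslant L,\quad\operatorname{Re}(\bar h_le_l)=|e_l|^2+1,\tag{6}$$
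$$\sum_l\lambda_l|p(e_l)|^2\geqslant \exp(-2gN)\qquad\forall p\in\mathscr P_N.\tag{7}$$

*Proof:* For $|h|>2$, the set $B_h=\{e:|e|^2+1\leqslant\operatorname{Re}(\bar he)\}$ is the disc with centre $h/2$ and radius $(|h|^2/4-1)^{1/2}$. We first find a union $\Sigma$ of circles $\partial B_h$, with $h$ as in (6), such that
$$\max_\Sigma|p|\geqslant \exp(-gN)\qquad\forall p\in\mathscr P_N.\tag{8}$$

If $\kappa\leqslant8$, take $\Sigma=\partial B_L$. The maximum principle for $p(e)/(e-L/2)^N$ outside $B_L$ gives
$$\max_\Sigma|p|\geqslant(1-4/L^2)^{N/2}.\tag{9}$$
Thus (8) holds with $g\leqslant4/L^2\leqslant C/\Gamma$.

If $\kappa>8$, take the three circles with $h=L$ and $h=h_\pm=\mu\pm \mathrm i(\kappa-1)$. Define $\tau$ and $\delta$ by
$$\tanh\tau=\frac{2+\mu}{\kappa-1},\qquad\delta=\frac3L.$$
Then $\tau<1/3$, $\delta<3/8$ and $L\sin\delta\geqslant2\cosh\tau$. The inequalities $\coth\tau-\tau/3\leqslant1/\tau\leqslant\coth\tau$ give
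$$\kappa/2-1\leqslant1/\tau\leqslant\kappa/2.\tag{10}$$

Consider $e(w)=-\tan(w/2)$ on the rectangle
$$Q=\{w=u+\mathrm iv:\ -\delta<u<\pi+\delta,\ |v|<\tau\}.$$
It vanishes at $0$, and its only pole in $\overline Q$ is a simple pole at $\pi$. Moreover,
$$\frac{2e(w)}{1+|e(w)|^2}=-\frac{\sin u+\mathrm i\sinh v}{\cosh v}.$$
By the choice of $\tau$ and $\delta$, the horizontal sides of $Q$ are mapped into $B_{h_+}\cup B_{h_-}$, and the vertical sides into $B_L$.

Let $g_Q$ be the Green function of $Q$ with singularity $-\log|w-\pi|$. The function $\log|p(e(w))|-Ng_Q(w)$ is subharmonic away from $\pi$ and bounded above near $\pi$. On $\partial Q$ it is at most $\log\max_\Sigma|p|$. The maximum principle gives (8) with $g=g_Q(0)$.

Put $k=\pi/(2\tau)$. Separation of variables in $Q$ yields
$$g=4\sum_{j\ \mathrm{odd}}\frac{\sinh^2(jk\delta)}{j\sinh(jk(\pi+2\delta))}\leqslant4k^2\delta^2\sum_{j\ \mathrm{odd}}\frac j{\sinh(jk\pi)}\leqslant C\frac{\kappa^2}{L^2}\exp\Big(-\frac{\pi^2\kappa}4\Big).$$
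The first inequality uses $\sinh t\leqslant t\exp t$ and $\sinh(t+t')\geqslant \exp(t')\sinh t$. The second uses (10). Hence $g\leqslant C/\Gamma$.

Finally, let $p_*$ minimize the convex function $\max_\Sigma|p|^2$ on the $N$-dimensional affine space $\mathscr P_N$. Zero lies in the convex hull of the gradients at $p_*$ of the active functions $p\mapsto|p(e)|^2$. By Carathéodory's theorem, $N+1$ active points $e_l$, with weights $\lambda_l$, suffice. Then $p_*$ also minimizes $\sum_l\lambda_l|p(e_l)|^2$, and (7) follows from (8). Choosing $h_l$ with $e_l\in\partial B_{h_l}$ gives (6). $\square$

We can now prove the lower bound.

**Theorem 1** *For every residual method with $N\geqslant1$ evaluations, there is a problem in $\mathscr C(q,L,\kappa)$, with $n=8(N+1)^3$ and $|x_0-x^*|=1$, on which*
$$\mathbb E|\hat x-x^*|^2\geqslant\tfrac12\exp(-CN/\Gamma).$$
*In this problem $X=\mathbb R^n$, the mappings $F$ and $G$ are affine, and $H$ is strongly monotone with modulus $q/(\kappa+\sqrt q)$.*

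*Proof:* By translation, take $x_0=0$. Put $n_1=2(N+1)$ and $n_2=n_1^2$. On $\mathbb C^{N+1}=\mathbb R^{n_1}$, define
$$E_0=\operatorname{diag}(e_l),\qquad H_0=\operatorname{diag}(h_l),\qquad v=(\sqrt{\lambda_l}).$$
On $\mathbb R^n=\mathbb R^{n_1}\otimes\mathbb R^{n_2}$, let $\mathbf E=E_0\otimes I$, $\mathbf H=H_0\otimes I$ and $u=v\otimes\xi$, where $\xi$ is a fixed unit vector. For an orthogonal matrix $O$, set
$$X=\mathbb R^n,\qquad\beta F(x)=O^{\mathrm T}\mathbf E(Ox-u),\qquad G(x)=O^{\mathrm T}(\mathbf H-\mathbf E)(Ox-u).$$
By (6), this problem has all the stated properties, with $x^*=O^{\mathrm T}u$. Also $E(x,\beta')=\beta'F(x)$, so changing the parameter gives no extra information.

Fix the seed of the method, write $y_{N+1}=\hat x$, and draw $O$ from Haar measure. We reveal $O$ gradually, on a growing subspace $U$ that is initially $\{0\}$. By invariance of Haar measure, $O$ is at every stage conditionally uniform among the orthogonal extensions of its revealed part.

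If $y_k\notin U$, the image of its normalized component in $U^\perp$ is uniform on the unit sphere of $(OU)^\perp$. Generate this image by projecting a fresh standard Gaussian vector $\gamma_k$ onto $(OU)^\perp$ and normalizing, and add $y_k$ to $U$. The vector $w_k=\mathbf E(Oy_k-u)$ is then known. For $k\leqslant N$, reveal $O^{\mathrm T}w_k$ using independent randomness, and add it to $U$.

Regard $\gamma_1,\dots,\gamma_{N+1}$, including any unused ones, as $n_1\times n_2$ matrices. Let $\mathcal Y\subset\mathbb R^{n_2}$ be the span of all their rows. It is a uniformly distributed subspace of dimension $n_2/2$. The space $\mathbb R^{n_1}\otimes\mathcal Y$ contains every $\gamma_k$ and is invariant under $\mathbf E$. By induction, as long as at most $k$ answers have been given,
$$OU\subset\operatorname{span}\{\mathbf Eu,\dots,\mathbf E^ku\}+\mathbb R^{n_1}\otimes\mathcal Y.$$
Consequently, for some $p\in\mathscr P_N$,
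$$u-O\hat x\in p(E_0)v\otimes\xi+\mathbb R^{n_1}\otimes\mathcal Y.$$
Applying $I\otimes P_{\mathcal Y^\perp}$ and using (7), we obtain
$$|\hat x-x^*|^2\geqslant \exp(-2gN)\,|P_{\mathcal Y^\perp}\xi|^2.$$
The last factor has mean $1/2$. Averaging over the seed as well shows that some fixed $O$ satisfies the assertion. $\square$

**Remark 1** When $\kappa=0$, the model (2) already has the best possible asymptotic convergence factor. Assume that $H$ is strongly monotone, as in [3], and let $V$ be the merit function used there. By (5), one Euler step of length $2/L$ gives
$$V(x_{k+1})\leqslant V(x_k)-\frac{2q}L|x_k-x^*|^2\leqslant\Big(1-\frac{4q}{L^2}\Big)V(x_k).$$
Using (9) in the proof of Theorem 1 gives the matching bound $\frac12(1-4q/L^2)^N$.

We turn to the upper bound, and first choose the coefficients of (4). Put
$$d=\frac\pi2(\kappa+1),\qquad b=\frac d{\exp(\pi d/2)-1}.$$
Since $\exp(\pi d/2)>11$, direct estimates give
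$$b\leqslant d/10,\qquad\kappa\leqslant d\leqslant3L,\qquad bd\geqslant L^2/(5\Gamma).\tag{11}$$
For $s\in\mathbb C$, define
$$T_0(s)=|s|^2+bd,\qquad T(s)=T_0(s)+d\sqrt{b|s|},\qquad S=\Big\{s:|\operatorname{Re}s|\leqslant\frac{T_0(s)}{500d}\Big\}.$$
Expanding the square shows that
$$|s+a|^2\geqslant\tfrac12(|s|^2+a^2)\qquad(s\in S,\ b/4\leqslant a\leqslant4d).\tag{12}$$

**Lemma 3** *There are $m\leqslant C(\kappa+1)^2$ numbers $a_i\in[b/4,4d]$ and weights $\sigma_i>0$, depending only on $\kappa$ and with $\sum_i\sigma_i\leqslant2d$, such that the functions*
$$\Phi(s)=s+\sum_i\frac{\sigma_is}{s+a_i},\qquad W(s)=1+\sum_i\frac{\sigma_ia_i}{|s+a_i|^2}$$
*satisfy*
$$|\Phi(s)|^2+1\geqslant W(s)\Big(\kappa|s|+\frac{T(s)}{500}\Big)\qquad\forall s\in S.\tag{13}$$

*Proof:* We construct a continuum of filters, prove the inequality for it, and then discretize.

*Step 1.* Let $j_0$ be the largest integer with $4^{j_0}b\leqslant d$. For $\operatorname{Im}s>0$, set
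$$\psi(s)=b+s+\sum_{j=0}^{j_0}\frac{2^jbs}{s+4^jb},\qquad\Phi_*(s)=\cot\Big(\frac1d\log\Big(1+\frac d{\psi(s)}\Big)\Big).$$
The function $\psi$ preserves the upper half-plane, and the cotangent maps the lower half-plane into the upper one. Hence $\operatorname{Im}\Phi_*>0$.

For real $s\geqslant-b/4$ we have $\psi(s)\geqslant\psi(-b/4)\geqslant b/12$. As $\exp(\pi d/2)>11$, the argument of the cotangent then lies in $(0,\pi)$. It equals $\pi/2$ at $s=0$. For real $s\leqslant-4d$, the bound $\sum_j2^jb\leqslant2\sqrt{bd}$ gives $\psi(s)\leqslant-3d$, and the argument lies in $(-\pi,0)$. Thus $\Phi_*$ is real and analytic on $\mathbb R\setminus[-4d,-b/4]$, and $\Phi_*(0)=0$. At infinity,
$$\Phi_*(s)=s+\Big(b+\sum_j2^jb+\frac d2\Big)+O(1/s).$$

By Nevanlinna's theorem [14, Chapter II], a holomorphic self-map of the upper half-plane that is real and analytic outside a compact real interval is a real affine function plus $\int(t-s)^{-1}\mathrm d\nu(t)$, with $\nu$ a finite positive measure on that interval. Therefore
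$$\Phi_*(s)=s+\int\frac s{s+a}\,\mathrm d\sigma(a),$$
where $\sigma$ is a positive measure on $[b/4,4d]$ of mass $b+\sum_j2^jb+d/2\leqslant2d$. With $W_*(s)=1+\int a|s+a|^{-2}\mathrm d\sigma(a)$, we have $\operatorname{Im}\Phi_*=W_*\operatorname{Im}s$.

*Step 2.* Let $s\in S$ with $\operatorname{Im}s>0$. Write $\psi=W_0s+Y$, where
$$W_0=1+\sum_j\frac{8^jb^2}{|s+4^jb|^2},\qquad Y=b+\sum_j\frac{2^jb|s|^2}{|s+4^jb|^2}.$$
By (12), $1\leqslant W_0\leqslant5$ and $b\leqslant Y\leqslant2d$. Since $T_0\leqslant|s|^2+dY$,
$$Z:=|\psi|^2+d\operatorname{Re}\psi\geqslant|s|^2+dY-25d|\operatorname{Re}s|\geqslant\tfrac12(|s|^2+dY).$$
We also have $d\sqrt{b|s|}\leqslant8(|s|^2+dY)$. This is immediate if $|s|\leqslant b$ or $|s|\geqslant d$. Otherwise, the term of $Y$ with $4^jb\leqslant|s|<4^{j+1}b$ is at least $\sqrt{b|s|}/8$. It follows that $Z\geqslant T/18$.

Let $v=-\arg(1+d/\psi)$. Then $0<v<\pi/2$ and $\cot v=Z/(dW_0\operatorname{Im}s)$. The formulas for the modulus and imaginary part of the cotangent give
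$$\frac{|\Phi_*|^2+1}{\operatorname{Im}\Phi_*}=2\coth\frac{2v}d\geqslant\frac dv\geqslant\frac{2d}\pi+\frac{4d}{\pi^2}\cot v.$$
The last inequality holds because $1/v-4\pi^{-2}\cot v$ decreases on $(0,\pi/2]$. Using $\kappa|\operatorname{Re}s|\leqslant T/500$, we conclude that
$$|\Phi_*|^2+1\geqslant W_*\Big(\kappa\operatorname{Im}s+\frac T{225}\Big)\geqslant W_*\Big(\kappa|s|+\frac T{450}\Big).\tag{14}$$
The inequality between the outer terms extends to all of $S$ by conjugation and continuity.

*Step 3.* Split $[b/4,4d]$ into $O(\kappa+1)$ intervals, each contained in $[\alpha,1.1\alpha]$, where $\alpha$ is its left endpoint. By Carathéodory's theorem, the part of $\sigma$ in each interval can be replaced by a positive measure on its closure with at most $\ell+1$ atoms and the same moments of orders $0,\dots,\ell$. These atoms define $a_i$ and $\sigma_i$.

For $s\in S$, (12) shows that $s/(s+a)$ and $a/((s+a)(\bar s+a))$ are holomorphic in $a$ on $|a-\alpha|\leqslant\alpha/2$. They are bounded there by $C$ and $C/b$, respectively. Taylor expansion at $\alpha$ gives
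$$|\Phi-\Phi_*|\leqslant Cd\,5^{-\ell},\qquad|W-W_*|\leqslant C(d/b)5^{-\ell}.$$
Furthermore, $|\Phi|,|\Phi_*|\leqslant|s|+3d$, $\kappa|s|+T\leqslant C(|s|+d)^2$ and $(|s|+d)^2\leqslant2(d/b)T$. Passing from $(\Phi_*,W_*)$ to $(\Phi,W)$ thus changes each side of (13) by at most $C(d/b)^25^{-\ell}T$. Since $W_*\geqslant1$ and $\log(d/b)\leqslant C(\kappa+1)$, the margin in (14) absorbs this error for some $\ell\leqslant C(\kappa+1)$. $\square$

Next we introduce a norm that encodes exponential decay. Fix
$$\varepsilon_0=10^{-8},\qquad0<\eta\leqslant\frac{\varepsilon_0}L,\qquad\rho=\frac{\varepsilon_0bd}L,\qquad r=\sqrt{1-\eta\rho}.$$
Let $\mathscr X$ be the Hilbert space of sequences $(u_k)_{k\in\mathbb Z}$ in $\mathbb R^n$ with $\|u\|^2=\sum_kr^{-2k}|u_k|^2<\infty$. Put $\hat u(\zeta)=\sum_ku_k\zeta^{-k}$, and let $\oint$ denote the mean over $|\zeta|=r$. Parseval's identity reads $\|u\|^2=\oint|\hat u|^2$.

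The difference operator $(Du)_k=(u_{k+1}-u_k)/\eta$ acts as multiplication by $s=(\zeta-1)/\eta$. On the circle $|\zeta|=r$ we have $-2\operatorname{Re}s=\rho+\eta|s|^2$. In particular, $s\in S$ and $|s|\geqslant\rho/2$.

For a mapping $H$, write
$$J(u,v)=\int_0^1H(u+\theta(v-u))^{\mathrm T}(v-u)\,\mathrm d\theta.$$
When $\nabla H$ is symmetric, these line integrals telescope, which is the basis of the proof in [3]. The following lemma replaces that property.

**Lemma 4** *Let $H$ be continuously differentiable, with $H(0)=0$, $\|\nabla H\|\leqslant2L$ and $\|\nabla H-\nabla H^{\mathrm T}\|\leqslant2\kappa$. Then, for $u\in\mathscr X$,*
$$\frac1\eta\sum_kr^{-2k}J(u_k,u_{k+1})\geqslant-\oint\big(\kappa|s|+2\kappa\sqrt{\rho|s|}+L\rho\big)|\hat u|^2.$$

*Proof:* Let $v(t),w(t)$ be continuously differentiable curves and put $p=v+\theta(w-v)$. Integrating the identity
$$\partial_t\big(H(p)^{\mathrm T}p_\theta\big)-\partial_\theta\big(H(p)^{\mathrm T}p_t\big)=p_\theta^{\mathrm T}(\nabla H-\nabla H^{\mathrm T})p_t$$
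over $\theta\in[0,1]$ gives
$$\Big|\frac{\mathrm d}{\mathrm dt}J(v,w)-H(w)^{\mathrm T}w'+H(v)^{\mathrm T}v'\Big|\leqslant\kappa(|v'|+|w'|)\,|w-v|.\tag{15}$$

Let $V(x)=J(0,x)$, the merit function of [3], and let $R=H-\nabla V$. Then $V(x)\leqslant L|x|^2$, and (15) with $v=0$ gives $|R(x)|\leqslant\kappa|x|$. Summation by parts yields
$$\frac1\eta\sum_kr^{-2k}[V(u_{k+1})-V(u_k)]=-\rho\sum_kr^{-2k}V(u_k)\geqslant-L\rho\|u\|^2.$$
It remains to estimate
$$\Omega(u)=\frac1\eta\sum_kr^{-2k}[J(u_k,u_{k+1})-V(u_{k+1})+V(u_k)].$$

For $t\geqslant0$, let $U(t)\in\mathscr X$ have transform $\exp(-t|s|)\hat u$. This sequence is real and smooth in $t$, and both $U$ and $U'$ decay exponentially in $\mathscr X$. Differentiate each summand of $\Omega(U(t))$ and apply (15). The endpoint terms sum to $-\rho\langle R(U),U'\rangle$, where $R$ acts termwise. The decay justifies interchanging summation and integration, and we obtain
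$$|\Omega(u)|\leqslant\kappa\int_0^\infty\big(2\|U'\|\|DU\|+\rho\|U\|\|U'\|\big)\,\mathrm dt.$$

Since $\|U'\|=\|DU\|$, the first term in the integrand has integral $\oint|s||\hat u|^2$. For the second, use
$$2\rho\|U\|\|U'\|\leqslant(\rho t)^{1/2}\|U'\|^2+\rho^2(\rho t)^{-1/2}\|U\|^2.$$
Together with $|s|\geqslant\rho/2$, this gives
$$\int_0^\infty\rho\|U\|\|U'\|\,\mathrm dt\leqslant\frac12\sqrt{\frac\pi2}\oint\Big(\frac14+\frac\rho{|s|}\Big)\sqrt{\rho|s|}\,|\hat u|^2\leqslant2\oint\sqrt{\rho|s|}\,|\hat u|^2.$$
The assertion follows. $\square$

Call a sequence *one-sided* if it vanishes for all sufficiently negative indices. For a sequence $y$ that is one-sided or belongs to $\mathscr X$, define
$$(K_iy)_k=\sum_{j<k}\eta a_i(1-\eta a_i)^{k-1-j}y_j,\qquad Ay=Dy+\sum_i\sigma_i(y-K_iy).$$
Then $DK_iy=a_i(y-K_iy)$. Since $0<1-\eta a_i<r^2$, the operators $K_i$ and $A$ are bounded on $\mathscr X$, with multipliers $a_i/(s+a_i)$ and $\Phi(s)$.

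Call a mapping $E$ *admissible* if there is a monotone $H$ satisfying the hypotheses of Lemma 4 such that
$$H(x)^{\mathrm T}E(x)\geqslant|E(x)|^2+|x|^2\qquad\forall x.\tag{16}$$
This implies that $|E(x)|$ and $|H(x)-2E(x)|$ are at most $|H(x)|$, and that $2|x|\leqslant|H(x)|\leqslant2L|x|$.

**Lemma 5** *Let $E$ be admissible, and let $y$ be one-sided. If $f=Ay+E(y)$ belongs to $\mathscr X$, then $y\in\mathscr X$ and*
$$\|y\|\leqslant C_0\|f\|,\qquad C_0=C\Gamma/L.\tag{17}$$

*Proof:* *Step 1.* We first prove (17) assuming $y\in\mathscr X$. If $z=K_iy$, then $z_{k+1}$ lies on the segment from $z_k$ to $y_k$. Monotonicity therefore gives
$$H(y_k)^{\mathrm T}(z_{k+1}-z_k)\geqslant J(z_k,z_{k+1}).$$
The bound on $\nabla H$ gives
$$H(y_k)^{\mathrm T}(y_{k+1}-y_k)\geqslant J(y_k,y_{k+1})-L|y_{k+1}-y_k|^2.$$
Now $Ay=Dy+\sum_i(\sigma_i/a_i)DK_iy$. Applying Lemma 4 to $y$ and to every $K_iy$, and using $W\geqslant1$, we get
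$$\langle H(y),Ay\rangle\geqslant-\oint W\big(\kappa|s|+2\kappa\sqrt{\rho|s|}+L\rho+L\eta|s|^2\big)|\hat y|^2.$$
By (11), the last three terms in parentheses total at most $4\sqrt{\varepsilon_0}\,T\leqslant T/1000$. Hence (13) yields
$$\langle H(y),Ay\rangle+\|Ay\|^2+\|y\|^2\geqslant\frac{bd}{1000}\|y\|^2.$$
Substitute $Ay=f-E(y)$. By (16), the left side is at most
$$\langle H(y)-2E(y),f\rangle+\|f\|^2\leqslant2L\|y\|\|f\|+\|f\|^2.$$
Since $bd\geqslant L^2/(5\Gamma)$, (17) follows.

*Step 2.* For one-sided $f$, the equation $Ay+E(y)=f$ determines a unique one-sided $y$ recursively. Call $E$ *stable* if $y\in\mathscr X$ whenever $f\in\mathscr X$ is one-sided. We show that $E=I$ is stable.

The interval $[-\rho,0]$ lies in $S$, and on it $|\Phi(s)|\leqslant\rho W(s)$. If $\Phi(s)=-1$ at a point of this interval, (13) would give $2\geqslant bd/(500\rho)=L/(500\varepsilon_0)$, which is false. As $\Phi(0)=0$, we have $\Phi(-\rho)>-1$.

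For $E=I$, the recursion for $(y,K_1y,\dots,K_my)$ has a nonnegative coefficient matrix. Apply this matrix to the positive vector with entries $1$ and $a_i/(a_i-\rho)$. The first entry becomes $r^2-\eta(1+\Phi(-\rho))<r^2$, and every other entry is multiplied by $r^2$. The $k$th power of the matrix is therefore $O(r^{2k})$, which proves stability.

*Step 3.* Suppose that $E_1$ is admissible and stable, and that $|E_2(x)-E_1(x)|\leqslant|x|/(2C_0)$ for all $x$. Write the equation for $E_2$ as
$$Ay+E_1(y)=f+(E_1-E_2)(y).$$
Let $\Pi_k$ set the entries after index $k$ to zero. Applying $\Pi_k$ to the right side does not change the solution up to index $k$. By Step 1,
$$\|\Pi_ky\|\leqslant C_0\|f\|+\tfrac12\|\Pi_ky\|.$$
Letting $k\to\infty$ shows that $E_2$ is stable.

Finally, join $I$ to $E$ by the three line segments
$$I\ \longrightarrow\ I+\tfrac12H\ \longrightarrow\ \tfrac12H\ \longrightarrow\ E.$$
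Every mapping $\tilde E$ on the first two segments satisfies $|\tilde E(x)|\geqslant|x|$, because $H(x)^{\mathrm T}x\geqslant0$ and $|H(x)|\geqslant2|x|$. Thus (16) holds for $\tilde E$ with $2\tilde E$ in place of $H$. On the third segment, (16) holds with $H$ itself, because $e\mapsto h^{\mathrm T}e-|e|^2$ is concave and maximal at $h/2$.

The mappings $2\tilde E$ are monotone and obey the same bound on the skew part, but their Jacobians are bounded only by $2L+2\leqslant3L$. This is harmless. Replacing $2L$ by $3L$ multiplies the terms $L\rho$, $L\eta|s|^2$ and $2L\|y\|\|f\|$ in Lemma 4 and Step 1 by $3/2$. The bound $4\sqrt{\varepsilon_0}\,T$ remains valid, so (17) holds for solutions in $\mathscr X$ along the whole path, with one constant $C_0$. Finitely many of the perturbations above then carry stability from $I$ to $E$. $\square$

**Theorem 2** *There are $m\leqslant C(1+\kappa^2/q)$ and positive coefficients $a_i,\sigma_i$, depending only on $\kappa$ and $q$, with the following property. For every problem in $\mathscr C(q,L,\kappa)$, every solution of (4) satisfies*
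$$\Delta(t)\leqslant C\,\Gamma^{3/2}\exp(-cLt/\Gamma)\,\Delta(0),\qquad t\geqslant0,$$
*where $\Delta=\max\{|x-x^*|,|z_1-x^*|,\dots,|z_m-x^*|\}$. The explicit Euler iterates with any step $0<\eta\leqslant10^{-8}/L$ satisfy the same estimate at $t=k\eta$.*

*Proof:* Take the coefficients of Lemma 3. Translate $x^*$ to $0$ and subtract $H(x^*)$ from $H$. By Lemma 1, $E$ is admissible.

Let $x_k,z_{i,k}$ be the Euler iterates, and write $\Delta_0=\Delta(0)$ and $k_0=\lceil1/(\eta L)\rceil$. Define $y_k=x_k$ for $k\geqslant0$, and $y_k=\max\{0,1+k/k_0\}x_0$ for $k<0$. Put $f=Ay+E(y)$.

We have $f_k=0$ for $k<-k_0$, and $|f_k|\leqslant CL\Delta_0$ for $-k_0\leqslant k<0$. For $k\geqslant0$, the sequences $z_i$ and $K_iy$ obey the same recursion, so
$$f_k=\sum_i\sigma_i\big(z_{i,k}-(K_iy)_k\big),\qquad|z_{i,k}-(K_iy)_k|\leqslant2r^{2k}\Delta_0.\tag{18}$$
Since $\rho\geqslant cL/\Gamma$, it follows that $\eta\|f\|^2\leqslant CL\Gamma\Delta_0^2$. Lemma 5 gives $\eta\|y\|^2\leqslant C\Gamma^3\Delta_0^2/L$.

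By (12), $\|K_iy\|\leqslant\sqrt2\|y\|$. The recursions then show that $\|Dy\|$ and $\|DK_iy\|$ are at most $\|f\|+CL\|y\|$. For any $u\in\mathscr X$,
$$|u_k|^2\leqslant\eta\sum_{j\geqslant k}|(Du)_j|(|u_j|+|u_{j+1}|)\leqslant2r^{2k}\eta\|Du\|\|u\|.$$
Apply this to $y$ and $K_iy$, and use (18). We obtain
$$\Delta(k\eta)\leqslant C\Gamma^{3/2}r^k\Delta_0\leqslant C\Gamma^{3/2}\exp(-\rho k\eta/2)\Delta_0,$$
which is the discrete assertion.

The constants do not depend on $\eta$. The vector field in (4) is locally Lipschitz and has linear growth, so its solutions are global and Euler's method converges on bounded time intervals. Letting $\eta\to0$ proves the continuous assertion. $\square$

An Euler step of (4) uses one value of $E$. Taking $z_i(0)=x_0$ and $\eta=10^{-8}/L$ in Theorem 2, and combining it with Theorem 1, gives the following.

**Corollary 1** *Let $0<\varepsilon\leqslant1/\Gamma$. Let $N(\varepsilon)$ be the least number of evaluations with which a residual method can guarantee $\mathbb E|\hat x-x^*|^2\leqslant\varepsilon^2|x_0-x^*|^2$ on all of $\mathscr C(q,L,\kappa)$. Then*
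$$c\,\Gamma\log(1/\varepsilon)\leqslant N(\varepsilon)\leqslant C\,\Gamma\log(1/\varepsilon).$$
*The upper bound is attained by a deterministic method.*

**Remark 2** The exponential factor is the cost of using only the residual. If $H$ is strongly monotone and can be inverted, the implicit iteration $H(x_{k+1})=H(x_k)-E(x_k)$ of He [15] is available. By (5), each step multiplies $|H(x_k)-H(x^*)|^2$ by at most $1-2q/L^2$, whatever $\kappa$ is. The growth of the dimension with $N$ in Theorem 1 is also necessary, since $n+1$ values determine an affine residual.

**Remark 3** Compared with Theorem 1 of [3], Theorem 2 needs neither a symmetric Jacobian nor strong monotonicity of $H$. It does assume a global bound $L$; by Theorem 1, no uniform rate per evaluation exists without one. We have not determined how the optimal rate improves when a modulus of strong monotonicity larger than $q/(\kappa+\sqrt q)$ is prescribed, and we have not tried to optimize the absolute constants.
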